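# DPConserve: Optimal Dimension-Free Private Fine-Tuning of Non-Convex Models from Noise Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) fine-tuning succeeds on models with far more parameters than training examples. The authors of DPAdapter proposed an explanation: a pre-trained model that tolerates noise in its parameters should also tolerate the noise added for privacy. Their utility bound, however, grows with the number of parameters, and known dimension-free bounds require convexity or special structure.

We prove that noise tolerance suffices, and we determine how much it is worth. Consider any $G$-Lipschitz loss, possibly non-convex and non-smooth, whose expected value at the checkpoint is at most $\Delta$ under $\mathcal N(0,\sigma^2I)$ parameter noise. With $n$ examples, a small modification of DP-SGD reduces the squared gradient norm of the noise-averaged loss to $O(G\Delta\sqrt{\log(1/\delta)}/(\sigma n\epsilon))$ in every dimension. No $(\epsilon,\delta)$-DP algorithm achieves a better rate. We also find the optimal rate under pure DP, up to logarithms. Finally, we show that the whole private trajectory is a noise-free trajectory with a small, dimension-free gradient bias. Non-private convergence guarantees that tolerate such a bias therefore carry over.

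## 1 Introduction

Deep models can leak their training data, and *differential privacy* [11] is the standard way to limit this leakage. The usual practice is to pre-train on public data and then fine-tune with DP-SGD [1], which adds Gaussian noise to every parameter at every step. With $d$ parameters, the norm of this noise is proportional to $\sqrt d$, and so is the worst-case error [3]. Yet very large models fine-tune well [18].

**Challenges in Explaining Private Fine-Tuning.** Wang et al. [24] observed that private accuracy follows the *robust accuracy* of the checkpoint, which is its accuracy after Gaussian noise is added to the weights. Their method, DPAdapter, pre-trains for this property. Their analysis does not capture the effect. It measures robustness by a Lipschitz constant over all parameter values, which pre-training cannot change, and its bound still contains $\sqrt d$.

Other analyses remove the dimension by assuming convexity with decaying spectra [17, 19], a generalized linear model [2, 21], or Hessians dominated by a matrix of small trace [25]. For general Lipschitz losses, the known sample complexities are polynomial in $d$ [15, 26].

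**Our Solution.** We treat the checkpoint's tolerance as a budget of variance. Our algorithm, DPConserve, computes each gradient at a randomly perturbed copy of the model. Whenever privacy noise enters the weights, it removes exactly that much variance from the perturbation. The total variance never changes, so the term that carries the dimension in the usual analysis cancels.

**Theoretical Results.** Call the loss averaged over parameter noise the *robust loss*. Suppose we want its gradient norm to be at most $\beta$, and put $k=(\Delta/(\sigma\beta))^2$. Outside a small-sample range specified in Theorem 6, the optimal number of examples, in the worst case over all dimensions, is

$$
\Theta\Big(\frac G\beta\cdot\frac{\sqrt{k\log(1/\delta)}}{\epsilon}\Big)\ \text{ under }(\epsilon,\delta)\text{-DP},
\qquad
\widetilde\Theta\Big(\frac G\beta\cdot\frac k\epsilon\Big)\ \text{ under }\epsilon\text{-DP}.
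$$

These are the privacy costs of estimating a mean in $k$ dimensions. The effective dimension $k$ depends on the model only through the robust loss of the checkpoint.

**Contributions.** The paper makes three contributions.

- *New technique.* DPConserve gives what is, to our knowledge, the first dimension-free private stationarity guarantee for general Lipschitz losses. It extends to all bounded losses, including the 0–1 loss.
- *Optimal rates.* We prove matching lower bounds for all private algorithms. The pure-DP rate is attained with a dimension-free number of forward passes.
- *A transfer principle.* Privacy noise leaves the robust loss nearly unchanged throughout a ball around the checkpoint, even when the noise is arbitrarily longer than the radius of the ball.

**Roadmap.** Section 2 gives background and Section 3 formulates the problem. Section 4 presents the algorithm and theorems, and Section 5 evaluates their consequences. Sections 6–8 cover limitations, related work and conclusions. Appendix A contains the formal statements and proofs.

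## 2 Background

### 2.1 Transfer Learning

Pre-training produces a public checkpoint $\theta_0\in\mathbb R^d$. The private dataset has $n$ examples, which we identify with their losses $\ell_1,\dots,\ell_n:\mathbb R^d\to[0,\infty)$. Fine-tuning aims to reduce $L=\frac1n\sum_i\ell_i$. We call $\tau=\eta T$ the *training time* of $T$ gradient steps of size $\eta$.

### 2.2 Differentially Private Machine Learning

**Definition 2.1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one example.

We assume $\epsilon\le1$ and $\delta\le1/2$. For $\delta>0$ we write

$$\mu=\frac{\epsilon}{2\sqrt{\log(1/\delta)}}.$$

**Privacy Budget Composition.** Consider $T$ adaptive queries of sensitivity $S$. Answering them with Gaussian noise of standard deviation $a$ is $(\epsilon,\delta)$-DP if $\sqrt T S/a\le\mu$ [7]. For scalar queries, Laplace noise of scale $TS/\epsilon$ gives $\epsilon$-DP. An $(\epsilon,\delta)$-DP algorithm is $(r\epsilon,re^{r\epsilon}\delta)$-DP for groups of $r$ examples [11].

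### 2.3 Parameter Robustness and Robust Loss

Let $\xi\sim\mathcal N(0,I_d)$. For a function $f$, write $f_\sigma(\theta)=\mathbb E f(\theta+\sigma\xi)$. The robust loss is $L_\sigma$. For the 0–1 loss, $1-L_\sigma(\theta)$ is the expected robust accuracy of [24].

## 3 Problem Formulation and Key Observations

### 3.1 Problem Formulation

**Threat Model.** The attacker knows the checkpoint and sees every iterate. Our lower bounds hold even if only the final model is released.

**Problem Definition.** We ask two questions. First, given only a bound on $L_\sigma(\theta_0)$, how small can a private algorithm make $\|\nabla L_b(\theta)\|$ for some $0<b\le\sigma$? Our algorithms keep $b\ge\sigma/\sqrt2$. Second, if non-private training on $L_\sigma$ succeeds, does private training succeed too?

### 3.2 Motivation and Key Observations

**Motivation.** For an $h$-smooth loss, the standard analysis charges $ha^2d/2$ for each injection of $\mathcal N(0,a^2I)$ noise. We would like to pay for all the noise once, through the robust loss of the checkpoint. Two observations make this possible.

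**Observation 1.** *Noise in the weights can replace noise in the objective.* If $Z\sim\mathcal N(0,s^2I)$ and $b^2+s^2=\sigma^2$, then for every fixed $\theta$,

$$\mathbb E\,L_b(\theta+Z)=L_\sigma(\theta).\tag{1}$$

**Observation 2.** *After smoothing, a ball has dimension-free complexity.* If $\|w-\theta_0\|\le R$, the KL divergence between $\mathcal N(w,\sigma^2I)$ and $\mathcal N(\theta_0,\sigma^2I)$ is at most $R^2/(2\sigma^2)$. This will let us use (1), approximately, even when $\theta$ depends on $Z$.

## 4 DPConserve

### 4.1 Design Challenge

Running DP-SGD on $L_\sigma$ with a fixed smoothing radius, as in [23], does not remove the dimension. Take $L(\theta)=G(\|\theta-\theta_0\|-\sigma\sqrt d)_+$, for which $L_\sigma(\theta_0)\le G\sigma$. Additional noise of standard deviation $s$ raises the robust loss to about $G(\sqrt{\sigma^2+s^2}-\sigma)\sqrt d$. For any fixed $s>0$, this diverges with $d$.

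### 4.2 Design Intuition

The model should always be evaluated at exactly the noise level it is known to tolerate. At first, all of that noise is a temporary perturbation. As training proceeds, permanent privacy noise takes its place.

### 4.3 Methodology Overview

Each iteration has four steps.

**Step 1: Perturbation.** Add fresh Gaussian noise to a copy of the current model.

**Step 2: Gradient Computation.** Compute the gradient at the copy, then discard the copy.

**Step 3: Private Update.** Take an ordinary DP-SGD step with this gradient.

**Step 4: Conservation.** Reduce the variance of the perturbation by the variance that Step 3 added to the weights.

### 4.4 Design Details

> **Algorithm 1: DPConserve**
>
> **Require:** checkpoint $\theta_0$, tolerance $\sigma$, number of steps $T$, step size $\eta$, and noise scale $a$ with $Ta^2\le\sigma^2/2$.
>
> Set $b_t=\sqrt{\sigma^2-ta^2}$. For $t=0,\dots,T-1$:
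> 1. Draw independent $\zeta_t,z_t\sim\mathcal N(0,I)$.
> 2. Compute $g_t=\frac1n\sum_i\nabla\ell_i(\theta_t+b_t\zeta_t)$.
> 3. Set $\theta_{t+1}=\theta_t-\eta g_t+az_t$.
>
> **Return** $\theta_{\rm out}=\theta_T+b_T\zeta_T$, with a fresh $\zeta_T\sim\mathcal N(0,I)$.

We write $F_t=L_{b_t}$. Lipschitz functions are differentiable almost everywhere, so $g_t$ is defined almost surely. The perturbation is independent of the data, so privacy accounting is the same as for DP-SGD.

**Linear Optimizers.** The same rule applies to any method of the form

$$\theta_t=\theta_0-\sum_{j<t}A_{tj}\,g_j+Z_t .$$

Here the $A_{tj}$ are fixed scalars and $Z_t\sim\mathcal N(0,s_t^2I)$ is the accumulated privacy noise, which may be correlated over time. This covers DP-SGD, momentum, noise schedules such as AdpAlloc, and correlated-noise mechanisms. We set $b_t^2=\sigma^2-s_t^2$ and compute $g_t$ at $\theta_t+b_t\zeta_t$ on a fresh uniform minibatch. Minibatches and perturbations are independent of the privacy noise.

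**Sign Variant.** For pure DP, the update is $\theta_{t+1}=\theta_t\pm az_t$. The sign is chosen by a private comparison of the robust loss at the two candidates.

### 4.5 Theoretical Analyses

We use two assumptions. Neither convexity nor smoothness is required.

**Assumption 1.** Each $\ell_i$ is nonnegative and $G$-Lipschitz.

**Assumption 2.** $L_\sigma(\theta_0)\le\Delta$.

**Theorem 1 (Informal).** *DPConserve is $(\epsilon,\delta)$-DP with training time $\tau=\sigma n\mu/(3G)$. Up to an error that vanishes with the step size,*

$$\mathbb E\,L(\theta_{\rm out})=L_\sigma(\theta_0)-\eta\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2 .$$

*In particular,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\le\frac{4G\Delta}{\sigma n\mu}.$$

*If the $F_t$ satisfy a Polyak–Łojasiewicz (PL) condition, the excess loss decays exponentially in $\tau$.*

The first equation is the energy identity of gradient flow, with no term for the privacy noise. Its left side equals the expected robust loss $\mathbb E F_T(\theta_T)$. Thus robustness also passes from the checkpoint to the fine-tuned model, a phenomenon observed experimentally in [24].

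**Theorem 2 (Informal).** *In high dimension, every $(\epsilon,\delta)$-DP algorithm has squared gradient norm $\Omega(\min\{G^2,G\Delta/(\sigma n\mu)\})$ on some dataset satisfying both assumptions. On that dataset it also fails to halve the loss, which gradient flow does in time $O(\sigma n\mu/G)$. Under pure DP, the gradient norm is $\Omega(\min\{G,(G\Delta^2/(\sigma^2n\epsilon))^{1/3}\})$.*

So both the rate and the training time in Theorem 1 are optimal.

The private iterates travel a distance proportional to $\sqrt d$, whereas non-private theory typically describes only a bounded neighborhood of the checkpoint. The next theorem connects the two.

**Theorem 3 (Informal).** *For any linear optimizer with $s_t\le s\le\sigma/\sqrt2$, the sequence $w_t=\theta_t-Z_t$ is, with high probability, a run of the noise-free optimizer on $L_\sigma$ with biased stochastic gradients. Within distance $R$ of the checkpoint, the bias is*

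$$\widetilde O\Big(\frac s\sigma\,(G+\bar hR)\Big),$$

*and the robust loss of $\theta_t$ is within $\widetilde O(Gs(1+R/\sigma))$ of $L_\sigma(w_t)$. Here $\bar h=\min\{h,2G/\sigma\}$, where $h\le\infty$ is the Lipschitz constant of $\nabla L$.*

For full-batch DP-SGD, privacy requires only $s=2G\tau/(n\mu)$. Both errors then decay as $1/n$, whatever the dimension.

**Theorem 4 (Informal).** *The sign variant is $\epsilon$-DP and reaches expected gradient norm $\beta$ with $\widetilde O((k+1)G/(\beta\epsilon))$ examples, where $k=(\Delta/(\sigma\beta))^2$. It uses only loss evaluations, and their number does not depend on $d$.*

The formal versions are Theorems 5–8 in Appendix A.

## 5 Evaluation

Our evaluation is analytical. We apply the theorems to the settings that motivated DPAdapter.

### 5.1 Effectiveness for Arbitrary Classifiers

**Setup.** We drop Assumption 1 and suppose only that the losses are measurable with values in $[0,1]$. Smoothing them with radius $\sigma/\sqrt2$ makes them $1/(\sqrt\pi\sigma)$-Lipschitz (Lemma A.1). We apply Theorem 1 to the smoothed losses with tolerance $\sigma/\sqrt2$.

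**Corollary 1.** *For every model and every loss in $[0,1]$ with $L_\sigma(\theta_0)\le\Delta$, an $(\epsilon,\delta)$-DP algorithm outputs $\theta$ and $b\in[\sigma/\sqrt2,\sigma]$ such that*

$$\sigma^2\,\mathbb E\|\nabla L_b(\theta)\|^2\le\frac{4\Delta}{n\mu}.$$

**Observations.** For the 0–1 loss, $\Delta$ is one minus the robust accuracy of the checkpoint. Nothing else about the architecture appears.

### 5.2 Impact of the Local Landscape

**Setup.** Let $\beta\le G$ and $R=5\Delta/\beta$. Suppose that the robust loss has no spurious near-stationary point close to the checkpoint:

$$\|w-\theta_0\|\le R\ \text{ and }\ L_\sigma(w)>L^\circ\quad\Longrightarrow\quad\|\nabla L_\sigma(w)\|\ge\beta.\tag{2}$$

Run Algorithm 1 with the perturbation averaged out, so that $g_t=\nabla F_t(\theta_t)$. Use $\tau=4\Delta/\beta^2$, $T\ge2\bar h\tau$ and $a\sqrt T=2G\tau/(n\mu)$.

**Corollary 2.** *Let $B=(4R^2/\sigma^2+2\log(3T/p))^{1/2}$, and suppose that*

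$$n\mu\ge\frac{32G\Delta}{\beta^3}\Big(\frac{2G}\sigma+\bar hB\Big).$$

*Then the run is $(\epsilon,\delta)$-DP, and with probability at least $1-p$,*

$$F_T(\theta_T)\le L^\circ+\frac{\Delta}{8T}+\frac{8G^2\Delta B}{\beta^2n\mu}.$$

**Observations.** Private fine-tuning reaches the same target $L^\circ$ as non-private fine-tuning. Condition (2) is needed only on the ball, although in high dimension every private iterate after the first step lies far outside it.

### 5.3 Comparison with DPAdapter

**Setup.** Suppose that $L$ is twice continuously differentiable and that $\operatorname{tr}\nabla^2L\le r$ everywhere. Then $L_\sigma(\theta_0)\le L(\theta_0)+r\sigma^2/2$. Taking $\sigma^2=L(\theta_0)/r$ in Theorem 1 gives the rate $G\sqrt{rL(\theta_0)}/(n\mu)$.

**Observations.** For an $h$-smooth loss, the worst case is $r=hd$. This recovers, for the robust loss, the rate behind Theorem 2 of [24]. That rate therefore describes the least tolerant smooth model.

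Theorems 1 and 2 also identify a pre-training objective, the ratio $L_\sigma(\theta_0)/\sigma$. Suppose the private data distribution has density at most $\Lambda$ relative to the public one. Then its expected robust loss at $\theta_0$ is at most $\Lambda$ times the public one, so public pre-training controls the private rate. This gives a quantitative form of both hypotheses of [24] for DPConserve.

The objective should use Gaussian noise. The difficulty of our hard instances comes from a barrier at distance $2\sigma\sqrt d$, which sharpness measured on a ball of fixed radius cannot detect.

## 6 Discussion

Our guarantees concern the empirical robust loss. If $\sigma$ is so large that this loss is flat and uninformative, stationarity says little. The results show that privacy preserves what noise-robust training achieves, and they leave it to pre-training to make that training effective.

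Theorem 1 is optimal, and Theorem 4 is optimal up to logarithms, but we do not claim this for Corollary 2. For non-smooth losses its sample size is quadratic in $1/\sigma$, while our lower bound is linear. Redrawing all the noise at every step removes the bias but multiplies the privacy cost by $\sqrt T$, which is the better trade for short runs. The optimal dependence under condition (2) alone remains open.

The analysis does not cover Adam, adaptive clipping, or the bias from clipping below the Lipschitz constant. We report no experiments.

## 7 Related Work

**Dimension-Free Private Learning.** Song et al. [21] and Arora et al. [2] treat generalized linear models. Li et al. [17] and Ma et al. [19] treat convex losses with decaying gradient or Hessian spectra. For smooth non-convex losses, Zhang et al. [25] assume a low effective rank, and Bu et al. [6] explain the benefit of pre-training through the Hessian trace. The non-smooth results of [15, 26] concern Goldstein stationarity, a different criterion, and depend polynomially on $d$.

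**Parameter Robustness and Smoothing.** Apart from [24], the closest work is DPlis [23], which runs DP-SGD on a Gaussian-smoothed loss with a fixed radius. The basic properties of Gaussian smoothing are standard [10, 20]. Shrinking the radius is the idea of graduated optimization [13]. Identity (1) is the classical martingale property of the heat semigroup, familiar from stochastic control arguments such as [16]. Our contribution is to match the shrinkage to the privacy noise and to prove that the result is optimal.

**Proof Techniques.** Subtracting the noise from the iterates follows the virtual-iterate method [14]. Lemma A.3 is the PAC-Bayesian argument of Catoni and Giulini [9], with the privacy noise in the role of the sample. The lower bound uses tracing [8, 12] and the repetition argument of Steinke and Ullman [22]. The sign variant is related to random direct search [4] and private zeroth-order methods [25].

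## 8 Conclusion

For general Lipschitz losses, the robust loss of the checkpoint can replace the dimension in the analysis of private fine-tuning. A checkpoint that tolerates noise $\sigma$ supports private training for time proportional to $\sigma n\mu/G$, and in the worst case no algorithm can do better. DPConserve attains this bound by keeping the total noise variance constant.

# Appendix

## A Theoretical Results

We use two standard facts [5]. If $\phi$ is $\lambda$-Lipschitz, then

$$\operatorname{Var}\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|^2,\qquad \mathbb E\,e^{u(\phi(\xi)-\mathbb E\phi(\xi))}\le e^{u^2\lambda^2/2}\quad(u\in\mathbb R).$$

The first is the Poincaré inequality. The second implies $\Pr[|\phi(\xi)-\mathbb E\phi(\xi)|>\lambda t]\le2e^{-t^2/2}$.

### A.1 Proof of Theorem 1

**Theorem 5 (Formal version of Theorem 1).** *Under Assumptions 1 and 2, run Algorithm 1 with $a=\sigma/\sqrt{2T}$ and $\eta T=\tau=\sigma n\mu/(3G)$. The iterates and the output are jointly $(\epsilon,\delta)$-DP, and the following hold.*

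*(a)* $\ \Big|\mathbb E L(\theta_{\rm out})-L_\sigma(\theta_0)+\eta\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\Big|\le\eta\tau G^3/\sigma$.

*(b) If $T\ge G\sigma(n\mu)^2/\Delta$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\le4G\Delta/(\sigma n\mu)$.*

*(c) If $\|\nabla F_t(\theta)\|^2\ge\kappa(F_t(\theta)-L^\circ)$ for all $t$ and $\theta$, with $L^\circ\ge0$ and $0<\eta\kappa\le1$, then*

$$\mathbb E L(\theta_{\rm out})-L^\circ\le\Delta e^{-\kappa\tau}+\frac{\eta G^3}{\kappa\sigma}.$$

We first record the regularity that smoothing provides.

**Lemma A.1.** *Let $c>0$. If $f$ is $G$-Lipschitz, then $\nabla f_c(\theta)=\mathbb E\nabla f(\theta+c\xi)$ and $\|\nabla^2f_c\|_F\le G/c$. If $f$ is measurable with values in $[0,1]$, then $f_c$ is $1/(\sqrt{2\pi}\,c)$-Lipschitz.*

*Proof.* The first identity follows from dominated convergence. Differentiating the Gaussian density gives

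$$\partial_j\partial_if_c(\theta)=\frac1c\,\mathbb E[\partial_if(\theta+c\xi)\,\xi_j].$$

The $\xi_j$ are orthonormal, so Bessel's inequality gives $\sum_j(\partial_j\partial_if_c(\theta))^2\le\mathbb E(\partial_if(\theta+c\xi))^2/c^2$. Summing over $i$ proves the Hessian bound.

For the last claim, the derivative of $f_c$ along a unit vector $u$ is $\mathbb E[f(\theta+c\xi)\langle\xi,u\rangle]/c$. This is at most $\mathbb E(\xi_1)_+/c=1/(\sqrt{2\pi}\,c)$. ∎

*Proof of Theorem 5.* Given $\theta_t$ and $\zeta_t$, the vector $\eta g_t$ has sensitivity $2\eta G/n$. Privacy follows from

$$\sqrt T\cdot\frac{2\eta G}{na}=\frac{2\sqrt2\,G\tau}{n\sigma}\le\mu .$$

Since $b_{t+1}^2+a^2=b_t^2$ and $z_t$ is independent of $(\theta_t,g_t)$, identity (1) gives

$$\mathbb E[F_{t+1}(\theta_{t+1})\mid\theta_t,g_t]=F_t(\theta_t-\eta g_t).$$

By Lemma A.1, $F_t$ is $(\sqrt2G/\sigma)$-smooth and $\mathbb E[g_t\mid\theta_t]=\nabla F_t(\theta_t)$. Also $\|g_t\|\le G$. Taylor's theorem therefore gives

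$$\Big|\mathbb E F_{t+1}(\theta_{t+1})-\mathbb E F_t(\theta_t)+\eta\,\mathbb E\|\nabla F_t(\theta_t)\|^2\Big|\le\frac{\eta^2G^3}\sigma.\tag{3}$$

Summing (3) proves (a), because $F_0=L_\sigma$ and $\mathbb E L(\theta_{\rm out})=\mathbb E F_T(\theta_T)$.

For (b), divide (a) by $\tau$ and use $L\ge0$. The average is at most

$$\frac\Delta\tau+\frac{\eta G^3}\sigma=\frac{3G\Delta}{\sigma n\mu}+\frac{G^2n\mu}{3T}\le\frac{4G\Delta}{\sigma n\mu}.$$

For (c), put $x_t=\mathbb E F_t(\theta_t)-L^\circ$. Then $x_0\le\Delta$, and (3) gives $x_{t+1}\le(1-\eta\kappa)x_t+\eta^2G^3/\sigma$. Iterating proves the claim. ∎

### A.2 Proof of Theorem 2

**Theorem 6 (Formal version of Theorem 2).** *There are absolute constants $c,C>0$ with the following property. Let $G,\sigma,\Delta>0$, and consider either of two cases.*

*(a) $0<\delta\le\min\{n^{-2},10^{-7}\}$ and $n\ge C(1+G\sigma/\Delta)\log^{3/2}(1/\delta)/\epsilon$. Put $\beta_*=\min\{G,\sqrt{G\Delta/(\sigma n\mu)}\}$.*

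*(b) $\delta=0$ and $n\ge C(1+G\sigma/\Delta)/\epsilon$. Put $\beta_*=\min\{G,(G\Delta^2/(\sigma^2n\epsilon))^{1/3}\}$.*

*For all sufficiently large $d$ and every $(\epsilon,\delta)$-DP algorithm, there is a dataset of convex losses satisfying Assumptions 1 and 2 on which, with probability at least $1/2$, the output $\theta$ obeys*

$$\|\nabla L_b(\theta)\|\ge c\beta_*\ \text{ for all }0<b\le\sigma,\qquad L(\theta)\ge L(\theta_0)/2>0.$$

*In case (a), gradient flow on $L$ reaches loss $L(\theta_0)/4$ within time $C\sigma n\mu/G$.*

We need a tracing bound whose failure probability does not depend on $d$.

**Lemma A.2.** *Let $u,\xi_1,\dots,\xi_q$ be independent standard Gaussian vectors, and let $X_j=u+\xi_j$. Suppose an $(\epsilon',\delta')$-DP algorithm maps $(X_1,\dots,X_q)$ to a unit vector $v$. Then $|\langle X_j,v\rangle|\le4qt$ for all $j$, except with probability*

$$q\big(2e^{\epsilon'-t^2/2}+\delta'\big)+2e^{-t^2/2}.$$

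*Proof.* Replacing $\xi_j$ in the input by an independent copy makes the output independent of $\xi_j$. Privacy therefore gives

$$\Pr[|\langle\xi_j,v\rangle|>t]\le2e^{\epsilon'-t^2/2}+\delta'.$$

The Gaussian vector $V=u-\sum_j\xi_j$ is uncorrelated with every $X_j$, so it is independent of $v$. Hence $|\langle V,v\rangle|\le t\sqrt{q+1}$ except with probability $2e^{-t^2/2}$.

Outside these events, the identity $X_j=V+\sum_i\xi_i+\xi_j$ gives $|\langle X_j,v\rangle|\le(\sqrt{q+1}+q+1)t\le4qt$. ∎

*Proof of Theorem 6.* Take $\theta_0=0$. We will choose an integer $m\le n$ and a number $K\ge1$, both independent of $d$, such that

$$4mKG\sigma\le\Delta n.\tag{4}$$

Put $R=8K\sigma$ and $g=mG/(4n)$.

**The datasets.** Let $W(\theta)=\frac G2(\|\theta\|-2\sigma\sqrt d)_+$. Given vectors $x_1,\dots,x_m$, define

$$\ell_i(\theta)=W(\theta)+\frac G4\big(R-\langle x_i,\theta\rangle\big)_+\quad(i\le m),\qquad \ell_i=W\quad(i>m).$$

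Any $x_i$ of norm greater than 2 is first replaced by 0. The losses are then convex, nonnegative and $G$-Lipschitz, and $L(0)=gR$.

As $d\to\infty$, we have $W_\sigma(0)\to0$. So for large $d$, condition (4) gives

$$L_\sigma(0)\le W_\sigma(0)+g(R+\sigma)\le2gR\le\Delta .$$

Both assumptions therefore hold.

Let $v=\theta/\|\theta\|$, or any fixed unit vector if $\theta=0$. Define $\mathcal E$ to be the event that, for all $i,j\le m$,

$$\|x_i\|\le2,\qquad\langle x_i,x_j\rangle\ge\tfrac12,\qquad|\langle x_i,v\rangle|\le K/\sqrt d.$$

**The algorithm fails on $\mathcal E$.** The function $W_b$ is radial, so for a scalar $\lambda$,

$$\nabla L_b(\theta)=\lambda v-gy,\qquad y=\frac1m\sum_ip_ix_i,\qquad p_i=\Pr_\xi[\langle x_i,\theta+b\xi\rangle<R].$$

For large $d$, we have $|\langle y,v\rangle|\le K/\sqrt d\le1/4$.

Suppose first that $\|\theta\|\le4\sigma\sqrt d$. Then $\langle x_i,\theta\rangle\le R/2$, so $L(\theta)\ge gR/2$ and every $p_i\ge1/2$. It follows that $\|y\|^2\ge1/8$. The component of $y$ orthogonal to $v$ thus has norm at least $1/4$, and $\|\nabla L_b(\theta)\|\ge g/4$.

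Suppose instead that $\|\theta\|>4\sigma\sqrt d$. Then $L(\theta)\ge G\sigma\sqrt d\ge gR/2$ for large $d$. By convexity, again for large $d$,

$$\lambda\ge\frac{W_b(\theta)-W_b(0)}{\|\theta\|}\ge\frac{W(\theta)-W_\sigma(0)}{\|\theta\|}\ge\frac G5 .$$

Since $g\le G/4$, we get $\|\nabla L_b(\theta)\|\ge G/5-g/4\ge g/4$.

It remains to choose random $x_i$ with $\Pr[\mathcal E]\ge1/2$ and $g=\Omega(\beta_*)$. Averaging then yields a fixed dataset on which $\mathcal E$ has probability at least $1/2$.

**Case (a).** Set

$$r=\Big\lceil\frac{\log(1/\delta)}{4\epsilon}\Big\rceil,\qquad t=\sqrt{2\log(1/\delta)},\qquad q=\Big\lfloor\min\Big\{\frac nr,\sqrt{\frac{\Delta n}{16rtG\sigma}}\Big\}\Big\rfloor .$$

The assumption on $n$ gives $q\ge1$. Take $m=qr$ and $K=4qt$, which satisfy (4). Let the $x_i$ be the vectors $X_j/\sqrt d$ of Lemma A.2, each repeated $r$ times. The first two conditions of $\mathcal E$ hold with probability tending to one as $d\to\infty$.

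By group privacy, Lemma A.2 applies with $e^{\epsilon'}=e^{r\epsilon}\le e\delta^{-1/4}$ and $\delta'=re^{\epsilon'}\delta$. The third condition therefore fails with probability at most

$$3en\delta^{3/4}+2\delta\le3e\delta^{1/4}+2\delta<\tfrac14.$$

Finally, $t/r\le8\sqrt2\,\mu$, and so

$$g\ge\min\Big\{\frac G8,\ \frac1{32}\sqrt{\frac{rG\Delta}{t\sigma n}}\Big\}=\Omega(\beta_*).$$

For the claim about gradient flow, note that for large $d$ the loss of the chosen dataset vanishes at $2Rx_1$, a point of norm at most $4R$. By convexity, the subgradient flow from 0 has loss at most $8R^2/\tau$ at time $\tau$. This is at most $gR/4$ at time

$$\tau=\frac{32R}g=\frac{4096\,t\sigma n}{rG}=O\Big(\frac{\sigma n\mu}G\Big).$$

**Case (b).** Set

$$m=\Big\lfloor\min\Big\{n,\Big(\frac{\Delta n}{4\sqrt{7\epsilon}\,G\sigma}\Big)^{2/3}\Big\}\Big\rfloor,\qquad K=\sqrt{7m\epsilon}.$$

Then $m\epsilon\ge1$, condition (4) holds, and $g=\Omega(\beta_*)$. Let every $x_i$ equal $X/\sqrt d$ for a single standard Gaussian vector $X$. The first two conditions of $\mathcal E$ again hold with probability tending to one.

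The dataset differs in $m$ examples from $(W,\dots,W)$, on which the output is independent of $X$. Group privacy gives

$$\Pr[|\langle X,v\rangle|>K]\le2e^{m\epsilon-K^2/2}\le2e^{-5/2}<\tfrac14.\qquad∎$$

### A.3 Proof of Theorem 3

**Theorem 7 (Formal version of Theorem 3).** *Suppose Assumption 1 holds and $s\le\sigma/\sqrt2$. For $R>0$ and $0<p<1$, put*

$$B(p)=\sqrt{4R^2/\sigma^2+2\log(3/p)},\qquad\gamma(p)=s\big(2G/\sigma+\bar hB(p)\big).$$

*(a) Let $Z\sim\mathcal N(0,s^2I)$ and $b^2=\sigma^2-s^2$. With probability at least $1-p$, simultaneously for all $w$ with $\|w-\theta_0\|\le R$,*

$$|L_b(w+Z)-L_\sigma(w)|\le GsB(p),\qquad\|\nabla L_b(w+Z)-\nabla L_\sigma(w)\|\le\gamma(p).$$

*(b) Consider a linear optimizer with all $s_t\le s$, and let*

$$w_t=\theta_t-Z_t=\theta_0-\sum_{j<t}A_{tj}g_j.$$

*With probability at least $1-p$ over the privacy noise, the following hold at every step $t\le T$ with $\|w_t-\theta_0\|\le R$. The conditional mean of $g_t$, given all the privacy noise and the earlier steps, is within $\gamma(p/T)$ of $\nabla L_\sigma(w_t)$. Moreover, $|F_t(\theta_t)-L_\sigma(w_t)|\le GsB(p/T)$.*

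The next lemma turns concentration at each point into concentration over the whole ball.

**Lemma A.3.** *Let $Z\sim\mathcal N(0,s^2I)$. Let $\phi(y,z)$ be continuous, bounded in $y$ for each $z$, and $\lambda$-Lipschitz in $z$. Suppose that $\mathbb E\phi(y,Z)\le m$ for every $y$. With probability at least $1-p$, simultaneously for all $w$ with $\|w-\theta_0\|\le R$,*

$$\mathbb E_{y\sim\mathcal N(w,\sigma^2I/4)}\,\phi(y,Z)\le m+\lambda s\sqrt{4R^2/\sigma^2+2\log(1/p)} .$$

*Proof.* Write $\pi_w=\mathcal N(w,\sigma^2I/4)$ and fix $u>0$. For each $y$, we have $\mathbb E_Ze^{u(\phi(y,Z)-m)}\le e^{u^2\lambda^2s^2/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-p$,

$$\log\mathbb E_{y\sim\pi_{\theta_0}}e^{u(\phi(y,Z)-m)}\le u^2\lambda^2s^2/2+\log(1/p).$$

This event does not depend on $w$. On it, apply the Donsker–Varadhan inequality $\mathbb E_\rho\psi\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^\psi$ with $\rho=\pi_w$ and $\pi=\pi_{\theta_0}$. This gives

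$$u\big(\mathbb E_{y\sim\pi_w}\phi(y,Z)-m\big)\le2R^2/\sigma^2+u^2\lambda^2s^2/2+\log(1/p).$$

The optimal $u$ is deterministic and gives the claim. ∎

*Proof of Theorem 7.* Put $c^2=b^2-\sigma^2/4\ge\sigma^2/4$ and $f=L_c$. By Lemma A.1, $f$ is $G$-Lipschitz, $\|\nabla^2f\|_F\le2G/\sigma$, and $\nabla f$ is $\bar h$-Lipschitz. Since Gaussian variances add,

$$L_b(w+Z)-L_\sigma(w)=\mathbb E_{y\sim\pi_w}\big[f(y+Z)-f_s(y)\big].$$

The same identity holds for the gradients.

Apply Lemma A.3 three times, each with failure probability $p/3$. The choices $\phi=\pm(f(y+z)-f_s(y))$ have $m=0$ and $\lambda=G$, and they give the first bound.

The choice $\phi=\|\nabla f(y+z)-\nabla f_s(y)\|$ has $\lambda=\bar h$. Applying the Poincaré inequality to each coordinate of $\nabla f$ gives

$$\mathbb E\phi(y,Z)^2\le s^2\,\mathbb E\|\nabla^2f(y+Z)\|_F^2\le(2Gs/\sigma)^2 .$$

So we may take $m=2Gs/\sigma$. The triangle inequality then gives the second bound, which proves (a).

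For (b), apply (a) to each of $Z_1,\dots,Z_T$ with failure probability $p/T$, and note that $Z_0=0$. The conditional mean of $g_t$ is $\nabla L_{b_t}(w_t+Z_t)$. The bounds in (a) are uniform in $w$, so they apply to $w_t$ even though it depends on $Z_t$. ∎

*Proof of Corollary 2.* Here $s=2G\tau/(n\mu)$, which gives privacy as in Theorem 5. The assumption on $n$ says that $\gamma(p/T)\le\beta/4$, and in particular $s\le\sigma/8$. We work on the event of Theorem 7(b).

The function $L_\sigma$ is $\bar h$-smooth and $\eta\bar h\le1/2$. Write $u_t=\nabla L_\sigma(w_t)$. Whenever $w_t$ is in the ball, $\|g_t-u_t\|\le\beta/4$. Using $2\langle u_t,g_t\rangle=\|u_t\|^2+\|g_t\|^2-\|g_t-u_t\|^2$, we obtain

$$L_\sigma(w_{t+1})\le L_\sigma(w_t)-\frac\eta2\|u_t\|^2-\frac\eta4\|g_t\|^2+\frac{\eta\beta^2}{32}.\tag{5}$$

If $w_0,\dots,w_{t-1}$ lie in the ball, summing (5) gives $\eta\sum_{j<t}\|g_j\|^2\le9\Delta/2$. By Cauchy–Schwarz,

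$$\|w_t-\theta_0\|\le\sqrt{9\tau\Delta/2}=\sqrt{18}\,\Delta/\beta<R.$$

By induction, every $w_t$ lies in the ball.

By (2) and (5), a step taken from above level $L^\circ$ decreases $L_\sigma$ by at least $15\eta\beta^2/32$. Since $15\tau\beta^2/32>\Delta$, some iterate has $L_\sigma(w_t)\le L^\circ$. No step increases $L_\sigma$ by more than $\eta\beta^2/32=\Delta/(8T)$, so every later iterate has robust loss at most $L^\circ+\Delta/(8T)$. Finally, Theorem 7(b) gives $F_T(\theta_T)\le L_\sigma(w_T)+GsB$, and $Gs=8G^2\Delta/(\beta^2n\mu)$. ∎

### A.4 Proof of Theorem 4

We first specify the sign variant. For $0<\beta\le G$, set

$$A=\sqrt{8\log(8G/\beta)},\quad T=\Big\lceil\frac{8A^2\Delta^2}{\sigma^2\beta^2}\Big\rceil,\quad a=\frac\sigma{\sqrt{2T}},\quad M=\Big\lceil\Big(\frac{24AG\sigma}{a\beta}\Big)^2\Big\rceil .$$

Let $b_t$ be as in Algorithm 1. Step $t$ proceeds as follows.

1. Draw $z\sim\mathcal N(0,I)$.
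2. For each $i$, estimate
$$D_i(z)=\tfrac12\,\mathbb E_\zeta\big[\ell_i(\theta_t+az+b_{t+1}\zeta)-\ell_i(\theta_t-az+b_{t+1}\zeta)\big]$$
using $M$ independent standard Gaussian samples of $\zeta$.
3. Clip each estimate to $[-AGa,AGa]$, average over $i$, and add Laplace noise of scale $2AGaT/(n\epsilon)$. Call the result $\widehat D$.
4. Set $\chi=-\operatorname{sign}\widehat D$ and $\theta_{t+1}=\theta_t+\chi az$.

**Theorem 8 (Formal version of Theorem 4).** *The sign variant is $\epsilon$-DP and evaluates each loss $2MT$ times. Under Assumptions 1 and 2, if $n\ge48A^2GT/(\beta\epsilon)$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|\le\beta .$$

*Proof.* Each clipped average has sensitivity $2AGa/n$, which gives privacy.

Condition on $\theta_t$ and write $D=\frac1n\sum_iD_i$. This is the odd part of the function $z\mapsto F_{t+1}(\theta_t+az)$. The even part does not depend on the chosen sign, and by (1) its mean is $F_t(\theta_t)$. A wrong sign implies $|D|\le|\widehat D-D|$. Hence

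$$\mathbb E F_{t+1}(\theta_{t+1})=F_t(\theta_t)+\mathbb E[\chi D]\le F_t(\theta_t)-\mathbb E|D|+2\,\mathbb E|\widehat D-D|.\tag{6}$$

Each $D_i$ is odd and $Ga$-Lipschitz. The error $\mathbb E|\widehat D-D|$ has three sources:

- Sampling contributes at most $G\sigma/\sqrt M$, by the Poincaré inequality and because clipping is 1-Lipschitz.
- Clipping the exact $D_i$ contributes at most $2Ga\,e^{-A^2/2}/A$, by integrating the Gaussian tail bound.
- The Laplace noise contributes $2AGaT/(n\epsilon)$.

Each is at most $a\beta/(24A)$, so $\mathbb E|\widehat D-D|\le a\beta/(8A)$.

Gaussian integration by parts gives $\mathbb E[D(z)z]=a\nabla F_t(\theta_t)$. Let $Y$ be the component of $z$ along this gradient, or along any fixed unit vector if the gradient is zero. Split the expectation according to whether $|Y|\le A$, and use $\mathbb E D^2\le G^2a^2$. Hölder's inequality gives

$$a\|\nabla F_t(\theta_t)\|=\mathbb E[DY]\le A\,\mathbb E|D|+Ga\big(\mathbb E Y^4\cdot\Pr[|Y|>A]\big)^{1/4}.$$

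The last term is at most $6^{1/4}Ga\,e^{-A^2/8}\le a\beta/4$. Substituting into (6),

$$\mathbb E F_{t+1}(\theta_{t+1})\le F_t(\theta_t)-\frac aA\Big(\|\nabla F_t(\theta_t)\|-\frac\beta2\Big).$$

Take expectations and sum over $t$. Since $F_0(\theta_0)\le\Delta$ and $F_T\ge0$, the average gradient norm is at most $\beta/2+A\Delta/(aT)\le\beta$. ∎
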